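# The Limits of Completion for Congruence Closure Modulo Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim's procedure for congruence closure modulo groups, with one associative symbol, terminates when the flattened input presents a finite group. This paper determines how far that criterion extends. For a finitely presented group $G$, completion terminates on every input presenting $G$ under *every* precedence if and only if $G$ is finite. It terminates on every such input under *some* precedence if and only if $G$ is virtually cyclic. In any other group, every finite symmetric generating set can be enlarged, by at most three elements and their inverses, to one that carries no finite convergent system without length-increasing rules. Two further lower bounds hold for every orientation of the rules, when new constants are allowed to name elements. A family of virtually abelian groups needs an unbounded number of new constants. Commutative monoids with $n$ generators can need $2^{\Omega(n)}$ of them, which is optimal up to the constant in the exponent.

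## 1. Introduction

Kapur [Kap97] showed that congruence closure can be computed by flattening ground equations and completing them. Kim [Kim25] extended this method to equations that mix uninterpreted symbols with a group multiplication $f$, an inverse $i$ and a unit $1$. His procedure names subterms and inverses by constants, reads the arguments of $f$ as words, and completes under a length-lexicographic (*shortlex*) order. He proves that the result is finite when the flattened input presents a finite group, and he leaves further termination criteria for future work.

Termination is sensitive to the presentation and to the precedence. The standard presentation of $\mathbb Z^2$ completes under one precedence and diverges under another [ECH+92, ES00]. Some monoids have no finite convergent system on their given generators, but acquire one when generators are added [KN85, Jan85]. These examples leave open which groups could replace the finite groups in Kim's criterion.

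A small example shows what can happen. The input
$$E=\{f(a,a,a,a)\approx t,\quad i(a)\approx a',\quad i(t)\approx t'\}$$
presents $\mathbb Z$. Under the precedence $1<a<t<a'<t'$, the words $at^n$ and $t^na'$ are irreducible for every $n$, whereas $at^na'$ equals $t^n$. Each of these equalities needs its own rule, so completion diverges. It terminates if $t$ and $t'$ are placed directly above $1$.

The main result, Theorem 3.7, is the following classification for inputs with one associative symbol.

| Finitely presented group $G$ | Completion on inputs presenting $G$ |
|---|---|
| finite | Every input terminates under every precedence. |
| infinite, virtually cyclic | Every input terminates under some precedence, but some input diverges under some precedence. |
| not virtually cyclic | Some input diverges under every precedence. |

The first row is Kim's criterion, which is therefore optimal as stated. If the precedence may be chosen, the criterion extends to virtually cyclic groups and no further. The obstruction in the last row applies to every system without length-increasing rules.

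The negative results rest on one observation. A finite system cannot pass information across a long power $t^n$, so whatever may precede the power can be combined with whatever may follow it. We add generators that make some such combination impossible. Nothing need be known about the group in advance, since a finite system on the original generators supplies the element $t$.

Kim also recalls that one new constant repairs the example of Kapur and Narendran [Kim25, Remark 4.6]. Section 4 shows that this remedy can be costly under any orientation of the rules. No fixed number of new constants suffices for groups, and no polynomial number suffices for commutative monoids.

## 2. Preliminaries

We refer to [BO93] for string rewriting. A *generating alphabet* of a monoid $M$ is a finite set $X$ with a surjective homomorphism $X^*\to M$. The image of a word is its *value*. We write $|g|_X$ for the least length of a word with value $g$, and call a word of that length *geodesic*.

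A *symmetric generating set* of a group $G$ is a finite generating subset $X=X^{-1}$ of $G\setminus\{1\}$. A group is *virtually cyclic* if it has a cyclic subgroup of finite index. This includes the finite groups.

**Definition 2.1.** A set $L\subseteq X^*$ is a *local normal form* of $M$ if it contains exactly one word for each element, and it consists of the words that avoid some finite set of nonempty factors. It is *geodesic* if all its words are.

We let $\kappa\ge1$ bound the lengths of the forbidden factors. Then $L$ is closed under factors and under *splicing*:
$$uv\in L,\quad vw\in L,\quad |v|\ge\kappa\quad\Longrightarrow\quad uvw\in L .$$
A letter with value $1$ never occurs in $L$, and we disregard such letters.

For an ordered alphabet, $\mathrm{SL}(X,<)$ denotes the set of shortlex-least words of the elements. It is closed under factors. An *obstruction* is a word outside $\mathrm{SL}(X,<)$ whose proper factors all lie inside. Thus $\mathrm{SL}(X,<)$ is local exactly when there are finitely many obstructions.

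Flat terms correspond to nonempty words, so we state the link with rewriting for $X^+$.

**Lemma 2.2.** *If a finite convergent system on $X^+$ presents a monoid $M$, then $M$ has a local normal form over $X$. If no rule increases length, it has a geodesic one.*

*Proof.* Let $e$ be the irreducible word with value $1$. If $e$ were a proper factor of an irreducible word, then $ue$ or $eu$ would be irreducible for some nonempty $u$. So would $u$, which has the same value. This is impossible. Forbidding $e$ and all left-hand sides therefore gives the irreducible words, with $e$ replaced by the empty word. These are geodesic if no rule increases length. ∎

A *cycle* of $L$ is a nonempty word all of whose powers lie in $L$. These powers have distinct values. Rotations and roots of cycles are cycles. A word is *primitive* if it is not a proper power.

**Lemma 2.3.** *Let $L$ be a local normal form of $M$.*

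1. *If $M$ is infinite, then $L$ has a cycle.*
2. *Suppose that any two cycles have positive powers that commute in $M$. Then $L$ is contained in a finite union of sets $u_0w_1^*u_1\cdots w_s^*u_s$. In each set the $w_j$ are primitive cycles, no two of which are rotations of each other.*
3. *If $w$ is a primitive cycle, $w^m=uv$, and $u,v$ commute in $M$, then $|w|$ divides $|u|$.*

*Proof.* Form a graph whose vertices are the words of length $\kappa$ in $L$. For each vertex $v$ and letter $x$ with $vx\in L$, draw an edge labelled $x$ from $v$ to the suffix of $vx$ of length $\kappa$. Then $vu\in L$ exactly when $u$ labels a walk from $v$. The label of a nonempty closed walk is a cycle, which proves (1).

For (2), suppose that two closed walks at one vertex have labels $u,u'$ with different first letters. For suitable $p,q\geq1$, the distinct words $u^pu'^q$ and $u'^qu^p$ lie in $L$ and have the same value, a contradiction. Hence each strongly connected component containing an edge is a simple circuit.

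The base vertex of a circuit with label $u$ is the suffix of length $\kappa$ of any large power of $u$. So these labels are primitive, and the labels of distinct circuits are not rotations of each other. A walk never returns to a component that it has left, which gives the decomposition.

For (3), both $uv$ and its rotation $vu$ lie in $L$. They are therefore the same word, so $u$ is a power of $w$. ∎

We next recall what is needed from [Kim25]. Throughout, $f$ is the only associative symbol. Phases I and II turn a finite set $E$ of ground equations into a flat set $S(E)$ over a finite set $C$ of constants. This set contains unit and inverse equations for every constant. A term $f(c_1,\dots,c_m)$ is identified with the word $c_1\cdots c_m$.

A fair run of Phase III yields a set $S_\infty(E)$, and completion *terminates* if this set is finite. We use the following properties [Kim25, Lemmas 3.12 and 3.15–3.17]. The oriented set $S_\infty(E)$ is convergent modulo associativity, and it generates the same congruence as $S(E)$. Moreover, proper subterms of its left-hand sides, including proper factors of words, are irreducible.

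A *precedence* is a total order on $C$ with $1$ least. Kim places new constants above input constants, but any precedence is obtained by declaring the new constants to be part of the input. Our divergent inputs introduce no new constants.

Let $P(E)$ be the group generated by $C\setminus\{1\}$ subject to the equations of $S(E)$ that contain $f$ [Kim25, Definition 3.27]. We say that $E$ *presents* $P(E)$. The classes of words under the congruence generated by all of $S(E)$ form a group $\Gamma(E)$. It is a quotient of $P(E)$, since the other equations may force further equalities.

Given a symmetric generating set $Y$ of a finitely presented group $G$, let $E_Y$ consist of the equations $i(y)\approx y^{-1}$ for $y\in Y$, together with $f(r)\approx1$ for a finite set of defining relators $r$. Then $C=Y\cup\{1\}$ and $P(E_Y)\cong\Gamma(E_Y)\cong G$.

**Lemma 2.4.** *Let $X$ be the set of nontrivial values of the constants in $\Gamma(E)$, ordered by their least representatives in $C$. Completion terminates if and only if $\mathrm{SL}(X,<)$ is local.*

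*Proof.* Identify each element of $X$ with its least representative. A word rewrites only to shortlex-smaller words. By convergence, the irreducible words are the letter $1$ and the nonempty words of $\mathrm{SL}(X,<)$.

A word is a left-hand side exactly when it is reducible and its proper factors are not. Since $c1$ and $1c$ are reducible, the left-hand sides that are words of length at least three are exactly the obstructions of length at least three. Each has finitely many possible right-hand sides, and there are only finitely many other flat equations. ∎

## 3. Termination of Completion Modulo Groups

### 3.1. A divergent precedence for every infinite group

**Theorem 3.1.** *Let $X$ be a symmetric generating set of an infinite group $G$. By adding at most two elements and their inverses, one obtains a set $Y$ with an order for which $\mathrm{SL}(Y,<)$ is not local.*

*Proof.* If there is no geodesic local normal form over $X$, take $Y=X$. Otherwise, let $w$ be the value of a cycle of such a normal form, and let $\ell$ be the length of the cycle. Then $|w^n|_X=|n|\ell$ for all $n\in\mathbb Z$. Put $t=w^4$ and $Y=X\cup\{w^{\pm1},t^{\pm1}\}$. Make $w<t$ the two least letters.

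Let $n\ge1$. A word over $Y$ of length at most $n$ that contains a letter other than $t^{\pm1}$ has a value of $X$-length at most $(4n-3)\ell$. Hence $t^n$ is the only word of length at most $n$ for $w^{4n}$. Also, $w^{4n-2}$, $w^{4n-1}$ and $w^{4n+1}$ have $Y$-length greater than $n$.

It follows that $wt^n$ is the least word for $w^{4n+1}$. The word $t^nw^{-1}$ is a geodesic for $w^{4n-1}$. No geodesic for this element begins with $w$, since the remainder would be a word of length $n$ for $w^{4n-2}$. So the least word begins with $t$, and by induction on $n$ it is $t^nw^{-1}$.

If $\mathrm{SL}(Y,<)$ were local, splicing would put the nongeodesic word $wt^nw^{-1}$ in it for large $n$. ∎

### 3.2. A terminating precedence for virtually cyclic groups

**Theorem 3.2.** *Let $X$ be a symmetric generating set of an infinite virtually cyclic group $G$. There are $p,q\in X$ such that $\mathrm{SL}(X,<)$ is local for every order whose two least letters are $p$ and $q$.*

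*Proof.* The group $G$ maps with finite kernel onto $\mathbb Z$ or the infinite dihedral group [Wal67]. It therefore acts on $\mathbb R$ with finite kernel by maps $\xi\mapsto\varepsilon(g)\xi+\delta(g)$, where $\varepsilon(g)=\pm1$ and
$$\delta(gh)=\delta(g)+\varepsilon(g)\delta(h).$$
Call $g$ a translation if $\varepsilon(g)=1$, and a reflection otherwise. For a translation $h$ we have $\delta(ghg^{-1})=\varepsilon(g)\delta(h)$.

Moving the origin shifts $\delta$ by the same amount on all reflections. If $X$ contains reflections, choose the origin so that their largest and smallest values of $\delta$ are opposite. Let $\mu=\max_{x\in X}|\delta(x)|>0$.

- If a translation $p\in X$ has $\delta(p)=\mu$, put $q=p^{-1}$ and $z=pp$.
- Otherwise, choose reflections $p,q\in X$ with $\delta(p)=\mu$ and $\delta(q)=-\mu$, and put $z=pq$.

In both cases $z$ is a two-letter word whose value is a translation by $2\mu$. Reversing $\mathbb R$ exchanges the roles of $p$ and $q$. The subgroup $\langle z\rangle$ has finite index, so $\langle z^m\rangle$ is normal for some $m\ge1$, and there is a constant $c$ with
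$$|\delta(g)|\le\mu|g|_X\le|\delta(g)|+c\qquad(g\in G).\tag{1}$$

*Claim 1. For each $j\geq1$, every $g$ with sufficiently large $\delta(g)>0$ has a geodesic beginning with $z^j$.*

Let $x_1\cdots x_n$ be a geodesic for $g$. The increments $\varepsilon(x_1\cdots x_{l-1})\delta(x_l)$ lie in a fixed finite set and are at most $\mu$. Their sum is $\delta(g)\ge\mu n-c$. Thus all but a bounded number equal $\mu$, and there is a long run of increments equal to $\mu$.

Apply the pigeonhole principle to the images of the prefixes in $G/\langle z^m\rangle$. It gives a factorization $UVU'$ of the geodesic in which $V$ lies in this run, $|V|\ge2j$, and the value of $V$ is in $\langle z^m\rangle$. The element $UVU^{-1}$ of $\langle z^m\rangle$ translates by $\varepsilon(U)\delta(V)=\mu|V|$, so it equals $z^{|V|/2}$. Hence $z^{|V|/2}UU'$ is a geodesic for $g$.

*Claim 2. If $\delta(g)>0$ is sufficiently large, no geodesic for $g$ begins with $q$.*

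Suppose that one does, and put $g'=q^{-1}g$. Then $\delta(g)=-\mu+\varepsilon(q)\delta(g')$. If $q$ is a translation, Claim 1 applies to $g'$. It gives a geodesic for $g$ beginning with $qp$, which has value $1$, a contradiction.

If $q$ is a reflection, then $\delta(g')$ is large and negative. The element $h=q^2$ acts trivially, so it commutes with $z^m$ and satisfies $h^e=1$ for some $e\ge2$. Put $j=m(e-1)$. The mirror image of Claim 1 gives a geodesic for $g$ beginning with $q(qp)^{j+1}$, and hence with $qqz^j$. However, the word $z^{m-1}pq^{-1}$ has length $2m$ and value $z^mh^{-1}$. Its $(e-1)$-st power has length $2j$ and value $hz^j$. So $qqz^j$ is not geodesic, which proves the claim.

By the two claims and their mirror images, there is a constant $K$ such that the least word for $g$ begins with $p$ if $\delta(g)>K$, and with $q$ if $\delta(g)<-K$.

Now let $xUy$ be an obstruction, where $x,y$ are letters. The word $xU$ is geodesic, and $|\delta(xUy)-\delta(xU)|\le\mu$. If $U$ is long enough, (1) shows that $\delta(xU)$ and $\delta(xUy)$ have the same sign and exceed $K$ in absolute value. The least word for the value of $xUy$ then begins with $x$, say $xU'$. Both $U'$ and $Uy$ are least words with the same value, so $xUy=xU'$. This is a contradiction, and obstructions have bounded length. ∎

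### 3.3. Generating sets for which every precedence fails

We use two constructions. The first applies when a generator moves a geodesic cyclic subgroup completely off itself.

**Lemma 3.3.** *Let $X$ be a symmetric generating set of $G$. Suppose that $w\in G$, $\ell\ge1$ and $a\in X$ satisfy*
$$|w^n|_X=|n|\ell\quad(n\in\mathbb Z),\qquad a\langle w\rangle a^{-1}\cap\langle w\rangle=\{1\}.$$
*For all large $N$, there is no geodesic local normal form over $Y=X\cup\{(aw)^{\pm1},w^{\pm N}\}$.*

*Proof.* Put $b=aw$, $t=w^N$, $Z=X\cup\{b^{\pm1}\}$ and $K=\ell+1$. Elements of $Z$ have $X$-length at most $K$. The map $(j,l)\mapsto w^jaw^l$ is injective by hypothesis. For large $N$ we therefore have $N\ell>3K$, and $|j|,|l|<N-1$ whenever $w^jaw^l\in Z$.

We claim that $ct^n$ is the only geodesic for its value, for all $c\in\{a,b\}$ and $n\in\mathbb Z$. Let $W$ be a word over $Y$ with this value and length at most $|n|+1$. Suppose that $s$ of its letters lie in $Z$. Since $a\notin\langle w\rangle$, we have $s\ge1$. Comparing $X$-lengths gives
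$$|n|N\ell-K\le(|n|+1-s)N\ell+sK,$$
that is, $(s-1)N\ell\le(s+1)K$. This forces $s=1$.

Write $W=UyV$, where $y\in Z$ and $U,V$ are words in $t^{\pm1}$ with values $t^j,t^l$. Then
$$y=w^{-Nj}\,a\,w^{\eta+N(n-l)},$$
where $c=aw^\eta$ and $\eta\in\{0,1\}$. The choice of $N$ gives $j=0$, $l=n$ and $y=c$. The bound on $|W|$ now shows that $U$ is empty and $V=t^n$, proving the claim.

By inversion, $t^nc^{-1}$ is also a unique geodesic. A geodesic local normal form would contain all these words. By splicing, it would contain both $at^na^{-1}$ and $bt^nb^{-1}$ for large $n$. These distinct words have the same value. ∎

The second construction uses a particular generating set of $\mathbb Z^2$.

**Lemma 3.4.** *Let $r=(r_1,r_2,r_3)=(4,4,5)$ and $B=\mathbb Z^3/\mathbb Zr$. Let $t_1,t_2,t_3$ be the images of the standard basis. There is no geodesic local normal form of $B$ over $T=\{t_1^{\pm1},t_2^{\pm1},t_3^{\pm1}\}$.*

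*Proof.* Whenever $\{j,k,l\}=\{1,2,3\}$, we have $r_k+r_l-r_j\ge3$. Let $v\in\mathbb Z^3$ have $v_l=0$, and let $\lambda$ be a nonzero integer. Then
$$\|v+\lambda r\|_1-\|v\|_1\ge|\lambda|(r_k+r_l-r_j)-2|v_k|,$$
which is positive if $|v_k|\le1$. If instead $v_jv_k<0$, name the indices so that $v_k$ has the sign of $\lambda$. The inequality then holds without its last term. In both cases, the geodesics for $v$ are exactly the rearrangements of $t_j^{v_j}t_k^{v_k}$.

Suppose that $L$ is a geodesic local normal form. For letters $x,y$ with different indices, exactly one of $xy$ and $yx$ lies in $L$. Write $x\to y$ if $xy$ does. In that case $yx$ is not a factor of any word of $L$, so
$$x^my^n\in L\quad\text{if }\min(m,n)\le1\text{ or the letters }x,y\text{ have opposite signs}.\tag{2}$$

We cannot have $y\to x\to y^{-1}$, since (2) and splicing would put $yx^ny^{-1}$ in $L$. Hence $x\to y$ if and only if $x\to y^{-1}$. Applying this with $x$ and $y$ exchanged shows that the arrow depends only on the indices.

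Every orientation of a triangle contains a path $j\to k\to l$. By (2), both $t_j^{-r_j}t_k^n$ and $t_k^nt_l^{-r_l}$ lie in $L$. So does $t_j^{-r_j}t_k^nt_l^{-r_l}$ for large $n$. But this word has the same value as the shorter word $t_k^{n+r_k}$. ∎

**Lemma 3.5.** *Suppose that $G$ has a free abelian subgroup $A$ of finite index, with basis $e_1,\dots,e_d$, such that $d\ge2$ and each $\langle e_j\rangle$ is normal in $G$. Every symmetric generating set $X$ can be enlarged by three elements and their inverses so that it carries no geodesic local normal form.*

*Proof.* Writing $A$ additively, put
$$t_1=N(5e_1+e_2),\qquad t_2=N(5e_1-e_2),\qquad t_3=-8Ne_1.$$
The relations among these elements are generated by $4t_1+4t_2+5t_3=0$. They therefore give a copy of the pair $(B,T)$ of Lemma 3.4. Conjugation in $G$ can only change the signs of $e_1$ and $e_2$, so it permutes $T$.

Since $A$ has finite index, there is a constant $c$ with $\|h\|_1\le c|h|_X$ for all $h\in A$. By scaling from the case $N=1$, there is a constant $c'$, independent of $N$, with $|h|_T\le c'\|h\|_1/N$ for all $h\in B$. Choose $N$ so large that $|h|_T\le|h|_X/2$ on $B$.

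Consider a word over $X\cup T$ that has its value in $B$ and contains $s\ge1$ letters of $X$. Move its $T$-letters to the right by conjugating them. This preserves its length and value. The resulting prefix of $s$ letters from $X$ has its value in $B$, so it can be replaced by at most $s/2$ letters from $T$. Thus geodesics for elements of $B$ use only $T$.

If $L$ were a geodesic local normal form over $X\cup T$, then $L\cap T^*$ would be one for $B$. This contradicts Lemma 3.4. ∎

One of the two constructions is always available when it is needed.

**Theorem 3.6.** *Let $X$ be a symmetric generating set of a group $G$ that is not virtually cyclic. By adding at most three elements and their inverses, one obtains a set that carries no geodesic local normal form.*

*Proof.* We may assume that there is a geodesic local normal form $L$ over $X$. The value $w$ of any cycle satisfies $|w^n|_X=|n|\ell$, where $\ell$ is the length of the cycle. If some such $w$ and some $a\in X$ satisfy the hypothesis of Lemma 3.3, we are done.

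Otherwise, for every such $w$ and every $a\in X$, there are nonzero integers $p,q$ with $aw^pa^{-1}=w^q$. Comparing the lengths of large powers gives $|p|=|q|$. Since $X$ is finite, some positive power of $w$ generates a normal subgroup of $G$.

Any two infinite cyclic normal subgroups $\langle x\rangle$ and $\langle y\rangle$ commute. Indeed, if they intersect trivially, then $[x,y]=1$. If not, then $y$ centralizes a nontrivial power of $x$, so it cannot invert $x$.

Lemma 2.3(2) therefore applies. For each of the finitely many cycles in that decomposition, choose a positive power that generates a normal subgroup. These powers generate an abelian normal subgroup $A_0$. Each set $u_0w_1^*u_1\cdots w_s^*u_s$ has finite image in $G/A_0$, so $A_0$ has finite index.

A maximal independent subset $e_1,\dots,e_d$ of the chosen powers is a basis of a subgroup of finite index. Since $G$ is not virtually cyclic, $d\ge2$. Now apply Lemma 3.5. ∎

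### 3.4. The exact termination criteria

**Theorem 3.7.** *Let $G$ be a finitely presented group, and consider inputs whose only associative symbol is $f$.*

1. *Completion terminates for every input presenting $G$ and every precedence if and only if $G$ is finite.*
2. *Every input presenting $G$ has a precedence for which completion terminates if and only if $G$ is virtually cyclic.*
3. *If $G$ is not virtually cyclic, there is an input $E$ presenting $G$ for which no finite convergent system on $C^+$ without length-increasing rules presents $\Gamma(E)$.*

*Proof.* If $P(E)$ is finite, so is its quotient $\Gamma(E)$. Obstructions then have bounded length under every order, and Lemma 2.4 gives termination. If $P(E)$ is virtually cyclic, so is $\Gamma(E)$. When $\Gamma(E)$ is infinite, place constants representing the elements $p,q$ of Theorem 3.2 directly above $1$, and apply Lemma 2.4.

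For the converse in (1), take $E_Y$ with the set $Y$ and the order given by Theorem 3.1. For (3) and the converse in (2), take $E_Y$ with $Y$ given by Theorem 3.6, and apply Lemmas 2.2 and 2.4. ∎

**Remark 3.8.** The positive part allows uninterpreted symbols and needs only that $\Gamma(E)$ be virtually cyclic. The constants representing $p$ and $q$ need not be known. It suffices to run at most $|C|^2$ completions in parallel, one for each choice of the two constants directly above $1$.

## 4. New Constants and Arbitrary Orientations

We now allow any finite convergent system on words, including systems with length-increasing rules. We also allow new constants, each naming an element of the presented group or monoid. By Lemma 2.2, it suffices for lower bounds to consider alphabets that carry a local normal form.

### 4.1. Groups

Consider the wreath product
$$G_n=\mathbb Z^n\wr(\mathbb Z/3)=\langle a_1,\dots,a_n,r\mid r^3,\ [a_j,a_l],\ [a_j,ra_lr^{-1}]\quad(1\le j,l\le n)\rangle,$$
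and put $X_n=\{a_1^{\pm1},\dots,a_n^{\pm1},r^{\pm1}\}$. The conjugates of the $a_j$ form a basis of a normal subgroup $A\cong\mathbb Z^{3n}$ of index three.

**Theorem 4.1.** *Let $n\geq1$. If $G_n$ has a local normal form over $X_n$ together with $k$ further letters, then $k\ge\max(1,n^{1/3}-2)$. With $4n$ further letters, it has a local shortlex normal form.*

*Proof.* Let $w$ be a primitive cycle, and let $u$ be a nonempty factor of a power of $w$ with value in $A$. After rotating $w$, we may write $w^{3m}=uv$. The value of $v$ is also in $A$, so $|w|$ divides $|u|$ by Lemma 2.3(3).

Any three consecutive letters contain such a factor $u$, since $G_n/A$ has order three. Thus $|w|\le3$, and $|w|=1$ if $w$ contains a letter $a_j^{\pm1}$. Up to rotation, there are at most $2n+(k+2)^3$ primitive cycles. If $k=0$ there are at most $2n$, since words in $r^{\pm1}$ have finite order.

Cubes of cycles commute, so Lemma 2.3(2) applies. In a set $u_0w_1^*u_1\cdots w_s^*u_s$, fix the exponents modulo three. The corresponding values lie in one coset of a subgroup of $A$ generated by conjugates of $w_1^3,\dots,w_s^3$, one for each cycle. Finitely many cosets of subgroups of smaller rank cannot cover $\mathbb Z^{3n}$. Hence $s\ge3n$ for one of these sets, which gives $k\ge1$ and $(k+2)^3\ge n$.

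For the upper bound, add the remaining $2n$ basis elements of $A$ and their inverses. Order each basis element next to its inverse, and put $r,r^{-1}$ last. The least words are the sorted, freely reduced words in the basis, followed by at most one letter $r^{\pm1}$. All obstructions have length two. ∎

**Example 4.2.** The two equations
$$f(r,r,r)\approx1,\qquad f(a,r,a,r,r)\approx f(r,a,r,r,a)$$
present $G_1$. Phases I and II add only the inverses of $a$ and $r$. No reduction ordering yields a finite convergent system on words over these constants. Four more constants make shortlex completion terminate.

### 4.2. Commutative monoids

Every finitely generated commutative monoid has a finite convergent system over some alphabet [Die86b]. We show that the alphabet may have to be exponentially large.

There is a constant $0<\alpha\le1$ such that, for every large even $n$, some cubic graph $H$ on $\{1,\dots,n\}$ has the following property [Bol88]: each set $U$ of at most $n/2$ vertices has at least $\alpha|U|$ neighbours outside $U$. Let $M_H$ be the commutative monoid with generators $x_1,\dots,x_n$ and a zero, subject to $x_jx_l=0$ for all edges $jl$.

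As a monoid, $M_H$ has $n+1$ generators and $O(n^2)$ defining equations, with sides of length at most two. Its nonzero elements are the monomials whose supports are independent sets of $H$.

**Theorem 4.3.** *Every generating alphabet of $M_H$ that carries a local normal form has at least $\frac1{32}(16/15)^{\alpha n/1280}$ letters.*

*Proof.* Let $L$ be a local normal form. By Lemma 2.3(3), its primitive cycles are letters. For each letter $y$ that is a cycle, we define two sets of vertices.

If $uy^\kappa$ and $y^\kappa v$ lie in $L$, then splicing gives $uy^mv\in L$ for every $m\ge\kappa$. These words have distinct values, so $uy^\kappa v$ is nonzero. Let $U_y$ be the union of the supports of all words $uy^\kappa\in L$. Let $V_y$ be the corresponding union for the words $y^\kappa v\in L$. Then no edge joins $U_y$ to $V_y$.

*Claim 1. For every nonempty independent set $S$, some cycle letter $y$ satisfies $S\subseteq U_y\cup V_y$ and $|U_y|,|V_y|\ge|S|/2$.*

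Apply Lemma 2.3(2) to the normal form $W$ of $(\prod_{j\in S}x_j)^m$. Only boundedly many letters of $W$ lie outside runs of cycle letters of length at least $\kappa$. For large $m$, the supports of these runs therefore cover $S$.

Read the runs from left to right, and stop at the first one at which the union of their supports has at least $|S|/2$ elements. Write $W=uy^\kappa v$, with $y^\kappa$ inside this run. The supports of $uy^\kappa$ and $y^\kappa v$ cover $S$, and each has at least $|S|/2$ elements.

*Claim 2. If $|U|,|V|\ge n/64$ and no edge joins $U$ to $V$, then at least $\alpha n/128$ vertices lie outside $U\cup V$.*

Suppose first that $|U\cap V|\ge n/128$. All neighbours of $U\cap V$ lie outside $U\cup V$, and by regularity there are at least $|U\cap V|$ of them. Otherwise, the disjoint sets $U\setminus V$ and $V\setminus U$ both have more than $n/128$ elements. Apply expansion to the smaller one. Its outside neighbours lie in neither $U$ nor $V$, which proves the claim.

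Now mark each vertex independently with probability $1/2$. Let $S$ be the set of marked vertices with no marked neighbour. This set is independent and contains each vertex with probability $1/16$. Since $|S|\le n$, it follows that $|S|\ge n/32$ with probability at least $1/32$.

Fix a cycle letter $y$ with $|U_y|,|V_y|\ge n/64$. A ball of radius two has at most ten vertices. By Claim 2, there are at least $\alpha n/1280$ vertices outside $U_y\cup V_y$ at pairwise distance at least three. The events that they belong to $S$ are independent, so
$$\Pr[S\subseteq U_y\cup V_y]\le(15/16)^{\alpha n/1280}.$$
By Claim 1, these events cover the event $|S|\ge n/32$ as $y$ varies. The union bound gives the result. ∎

The exponential growth is optimal. The next statement is Diekert's existence theorem, with a proof included to make the number of letters explicit.

**Proposition 4.4.** *A commutative monoid with $n$ generators has a finite convergent system over $2^n-1$ letters.*

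*Proof.* Order $\mathbb N^n$ by degree and then lexicographically. Let $\Delta$ be the set of least exponent vectors of the elements. It is closed downwards. By Dickson's lemma its complement has finitely many minimal vectors, and we let $d$ bound their entries.

Take as letters the nonempty subsets $I\subseteq\{1,\dots,n\}$, with value $\prod_{j\in I}x_j$. Each vector is the sum of the indicator vectors of a unique chain $I_1\supseteq I_2\supseteq\cdots\supseteq I_m$. Use two kinds of rules:

- $IJ\to(I\cup J)(I\cap J)$ whenever $I\not\supseteq J$, omitting the intersection if it is empty.
- A chain of length at most $d$ whose sum is outside $\Delta$ rewrites to the chain of the equivalent vector in $\Delta$.

A rule of the second kind decreases the sum. A rule of the first kind preserves the sum and lexicographically increases the sequence of cardinalities. Only finitely many words have a given sum, so the system terminates.

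If the sum of a chain dominates a minimal vector outside $\Delta$, so does the sum of a prefix of length at most $d$. The irreducible words are therefore exactly the chains with sum in $\Delta$. There is one for each element, so the system is convergent. ∎

Thus no flattening phase that names only polynomially many elements can guarantee finite completion modulo monoids. This holds for every ordering, even on commutative inputs, where a finite system always exists.

## 5. Conclusion

For criteria that depend only on the presented group, finiteness is the exact condition for Kim's completion to terminate under all precedences. Being virtually cyclic is the exact condition when the precedence may be chosen for each input.

The closest earlier negative results concern particular groups or groups with bad geometry. The obstruction $xy^nx^{-1}$ in $\mathbb Z^2$ [ECH+92, ES00] is the model for Theorem 3.1. Otto [Ott84] studied the dependence on the ordering for the Jantzen monoid and the Greendlinger group. Neumann and Shapiro [NS97] gave a virtually abelian group and a generating set with no regular geodesic normal form. Hermiller and Meier [HM97] showed that a finite convergent system with geodesic normal forms forces almost convexity. More recently, Asencio-Martín and López-Larios [AL26] showed that a shortlex fellow-traveller property of $\mathbb Z\wr(\mathbb Z/2)$ depends on the precedence. Theorem 3.6 applies to every finitely generated group that is not virtually cyclic, including nonabelian free groups. The arrows in Lemma 3.4 follow the use of transitive orientations for partially commutative monoids [Ott87].

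For arbitrary orientations, Jantzen [Jan85] and Diekert [Die86a] gave groups with monoid generating sets that carry no finite convergent system. In particular, Diekert showed that $\mathbb Z^d$ needs $2d$ letters. Those generating sets are not closed under inversion. The rank count in Theorem 4.1 is in the spirit of Diekert's bound, but it applies after all inverses have been added. The covering argument in Theorem 4.3 follows the pattern of lower bounds for nondeterministic read-once branching programs on graph formulas [Raz16].

Two questions are not settled here. One is the analogue of Theorem 3.7 when letter weights may also be chosen. The other is whether groups, like commutative monoids, can need superpolynomially many new constants.

## References

[AL26] L. Asencio-Martín and P. López-Larios. Groups with finitely many shortlex cones. arXiv:2607.14036, 2026.

[BO93] R. V. Book and F. Otto. *String-Rewriting Systems*. Springer, 1993.

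[Bol88] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9:241–244, 1988.

[Die86a] V. Diekert. Complete semi-Thue systems for abelian groups. *Theoret. Comput. Sci.* 44:199–208, 1986.

[Die86b] V. Diekert. Commutative monoids have complete presentations by free (non-commutative) monoids. *Theoret. Comput. Sci.* 46:319–327, 1986.

[ECH+92] D. B. A. Epstein, J. W. Cannon, D. F. Holt, S. V. F. Levy, M. S. Paterson and W. P. Thurston. *Word Processing in Groups*. Jones and Bartlett, 1992.

[ES00] D. B. A. Epstein and P. J. Sanders. Knuth–Bendix for groups with infinitely many rules. arXiv:math/0001035, 2000.

[HM97] S. Hermiller and J. Meier. Tame combings, almost convexity and rewriting systems for groups. *Math. Z.* 225:263–276, 1997.

[Jan85] M. Jantzen. A note on a special one-rule semi-Thue system. *Inform. Process. Lett.* 21:135–140, 1985.

[Kap97] D. Kapur. Shostak's congruence closure as completion. In *RTA 1997*, LNCS 1232, pages 23–37, 1997.

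[Kim25] D. Kim. Congruence closure modulo groups. *Log. Methods Comput. Sci.* 21(1), article 20, 2025.

[KN85] D. Kapur and P. Narendran. A finite Thue system with decidable word problem and without equivalent finite canonical system. *Theoret. Comput. Sci.* 35:337–344, 1985.

[NS97] W. D. Neumann and M. Shapiro. Regular geodesic normal forms in virtually abelian groups. arXiv:math/9702203, 1997.

[Ott84] F. Otto. Finite complete rewriting systems for the Jantzen monoid and the Greendlinger group. *Theoret. Comput. Sci.* 32:249–260, 1984.

[Ott87] F. Otto. Finite canonical rewriting systems for congruences generated by concurrency relations. *Math. Systems Theory* 20:253–260, 1987.

[Raz16] I. Razgon. On the read-once property of branching programs and CNFs of bounded treewidth. *Algorithmica* 75:277–294, 2016.

[Wal67] C. T. C. Wall. Poincaré complexes: I. *Ann. of Math.* 86:213–245, 1967.
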